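# The minimum constant factor of strongly convex stochastic optimization in high-dimensional block norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the constant in the $\mathcal O(1/t)$ rate for $\mu$-strongly convex problems can be, over all first-order methods, when the norm is not Euclidean. The variable has $l$ blocks, and a query to block $i$ returns that block of a stochastic subgradient, with second moment at most $C_i^2$. Block $i$ is the $\ell_2$-sum of $N$ copies of an arbitrary finite-dimensional normed space $X_i$. Let $\Delta(X_i)$ be the squared martingale cotype-2 constant of $X_i$, and let $\Gamma=(\sum_iC_i\sqrt{\Delta(X_i)})^2$.

(i) In the worst case over $N$, the minimax sum of the first $T$ mean squared errors is $(1+o(1))\Gamma\mu^{-2}\ln T$. The lower bound holds without noise and against adaptive block selection. A randomized block mirror method attains it.

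(ii) At a single horizon $T$, the minimax mean squared error lies between $1-o(1)$ and $2+o(1)$ times $\Gamma/(\mu^2T)$ as $N$ and $T$ grow.

(iii) For smooth problems with full stochastic gradients, in the worst case over $N$ and for large condition numbers, $\Delta$ determines the oracle complexity up to universal factors.

## I. Introduction

This paper concerns the problem
$$
\underset{x\in\mathscr B}{\text{minimize}}\quad F(x):=\mathsf E[f(x,\xi)],\tag{SO}
$$
where $\mathscr B=\prod_{i=1}^l\mathscr B_i$, and $\mathscr B_i$ is a compact convex subset of a finite-dimensional normed space $(E_i,\|\cdot\|_i)$. The objective is $\mu$-strongly convex in the block norm $\|x\|^2=\sum_i\|x^i\|_i^2$. Stochastic approximation [2] deals with the expectation, mirror descent [3], [4] with the geometry, and block sampling [5] with the dimension. The resulting methods have error $\mathcal O(1/t)$, but their constant factors differ widely.

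Building on [6], Majlesinasab, Yousefian and Pourhabib [1] set out to minimize this constant. For fixed mirror maps and sampling probabilities, their self-tuned stepsizes minimize an upper bound on the mean squared error. This leaves open what constant is achievable when the whole method may be changed.

The known upper bounds in a general norm all contain a geometric factor. In [1] it is the squared condition number of the mirror map. In the restarted methods of [7], [8] it is the ratio of the quadratic growth of the mirror map to its strong convexity. The best value of this ratio is a constant $\Delta$ of the norm, which an argument of Pisier [14] identifies with the squared martingale cotype-2 constant.

It is not evident that such a factor is needed. For Lipschitz and strongly convex sample functions, the stability analysis of empirical minimization [17] gives the rate $\mathcal O(1/t)$ with no geometric factor. The lower bounds in [9]–[12] concern Euclidean strong convexity, and those in [13] concern merely convex functions in particular norms. Martingale constants govern online learning in general norms up to logarithms [15], but there the loss changes in every round. For one fixed objective, the oracle complexity can be polynomially smaller than regret bounds suggest [16].

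We show that $\Delta$ is the right factor for every norm, provided that the space contains many copies of that norm. The contributions are as follows.

*(1) The minimum constant factor:* Let $E_i$ be the $\ell_2$-sum of $N$ copies of $X_i$. For large $N$, we construct one distribution of noise-free instances on which every method has mean squared error at least $(1-\varepsilon)\Gamma/(\mu^2(t+t_0))$ at all times $t\le T$, with $t_0$ independent of $T$. A block mirror method matches the sum of these bounds. This gives the exact leading constant of the cumulative error, and the constant at a single horizon within a factor of two (Theorem 1).

*(2) Smooth problems:* Consider full stochastic gradients of variance $\sigma^2$ on the $\ell_2$-sum of many copies of $X$. Suppose that the condition number $Q$ exceeds a threshold depending on $X$. Reducing the squared distance from $R^2$ to $\zeta\le R^2/128$ then takes
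$$
\Theta\Big(\sqrt{\Delta(X)Q}\,\ln\frac{R^2}{\zeta}+\frac{\Delta(X)\sigma^2}{\mu^2\zeta}\Big)
$$
queries, with universal implied constants (Theorem 2).

*(3) Comparison of constants:* The constant of [1] is optimal in high dimension for Euclidean blocks with equal $C_i$. It exceeds $\Gamma$ whenever some block is not Euclidean. For copies of $\ell_1^d$, its geometric factor is at least $d^2$, while the optimal one has order $\ln d$.

The upper bounds adapt known arguments; the lower bounds are the main contribution. The usual construction adds a fixed strongly convex function to a hard convex one, but that function can be of order $\Delta\|x\|^2$ at the solution, which cancels the geometric factor. We instead build a random regularizer from a nearly extremal martingale. It is strongly convex everywhere, is about $\|x\|^2/2$ at the solution, and reveals only one step of the martingale per query.

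Section II presents the method, the hard instances and the two theorems. Section III evaluates $\Delta$ for standard norms, Section IV concludes, and the Appendix contains two auxiliary proofs.

**Notation.** We write $\|\cdot\|_*$ for a dual norm and $|\cdot|$ for a Euclidean norm. The space $X^N$ has norm $(\sum_{j=1}^N\|x^j\|^2)^{1/2}$. A function $F$ is $\mu$-strongly convex if $s\mapsto F(x+sh)-\mu s^2\|h\|^2/2$ is convex for all $x,h$. The solution of (SO) is $x^*$.

## II. Optimal constants for randomized block coordinate methods

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A dyadic martingale in $X$ is a finite sequence $Z_s=d_1+\dots+d_s$, $s\le n$, with $d_s=\sigma_sh_s(\sigma_1,\dots,\sigma_{s-1})$. Define
$$
\Delta(X)=\sup\frac{\sum_{s=1}^n\mathsf E\|d_s\|^2}{\mathsf E\|Z_n\|^2},
$$
where the supremum is over nonzero dyadic martingales. It equals $1$ for a Euclidean norm, so it is finite in every finite-dimensional space. The next lemma is essentially due to Pisier [14]. The Appendix proves it with the exact constants that we need.

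**Lemma 1.**

(a) There is a $1$-strongly convex $\omega:X\to\mathbb R$ with $\frac12\|x\|^2\le\omega(x)\le\frac12\Delta(X)\|x\|^2$.

(b) If $\omega$ is $1$-strongly convex and $0\le\omega(x)\le\frac12\Delta'\|x\|^2$ on $X$, then $\Delta(X)\le\Delta'$.

(c) $\Delta(X^N)=\Delta(X)$.

### A. A recentered block mirror method

**Assumption 1.** $F$ is continuous and $\mu$-strongly convex on $\mathscr B$, and has a subgradient $\mathbf g(x)$ at each $x\in\mathscr B$. A query $(x,i)$ with $x\in\mathscr B$ returns a vector $g$ that, conditionally on the past, has mean $\mathbf g^i(x)$ and satisfies $\mathsf E\|g\|_{i,*}^2\le C_i^2$, where $C_i>0$.

Let $\Delta_i=\Delta(E_i)$, let $\omega_i$ be given by Lemma 1(a), and put
$$
\Gamma=\Big(\sum_{i=1}^lC_i\sqrt{\Delta_i}\Big)^2,\qquad p_i=C_i\sqrt{\Delta_i/\Gamma}.
$$
Choose $w_t>0$ and $\alpha_t\ge0$ with $\alpha_1>0$, and let $A_t=\sum_{s\le t}\alpha_s$. Start from any $x_1\in\mathscr B$, with $\Psi_0^i=0$. At step $t$, draw $i_t$ from $(p_i)$ and query $(x_t,i_t)$. Let $\hat g_t$ equal the answer divided by $p_{i_t}$ in block $i_t$, and zero elsewhere. Then set
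$$
\begin{aligned}
\Psi_t^i(z)&=\Psi_{t-1}^i(z)+\frac{\alpha_t}{\Delta_i}\,\omega_i(z-x_t^i)+w_t\langle\hat g_t^i,z-x_t^i\rangle,\\
x_{t+1}^i&=\operatorname*{argmin}_{z\in\mathscr B_i}\Psi_t^i(z).
\end{aligned}\tag{RBM}
$$
Only block $i_t$ moves, since $\omega_i(\cdot-x_t^i)$ is minimized at $x_t^i$. The scheme is a block version of proximal follow-the-regularized-leader, and the next lemma follows the standard analysis of that method [18].

**Lemma 2.** Let Assumption 1 hold. Put $\delta_t=\mathsf E[F(x_t)-F(x^*)]$ and $r_t^2=\mathsf E\|x_t-x^*\|^2$. Then
$$
\sum_{t=1}^Tw_t\delta_t+\frac12\sum_{t=1}^T(\mu w_t-\alpha_t)r_t^2\le\frac\Gamma2\sum_{t=1}^T\frac{w_t^2}{A_t}.
$$

*Proof.* The sum of the first two terms in $\Psi_t^i$ is $(A_t/\Delta_i)$-strongly convex and is minimized over $\mathscr B_i$ at $x_t^i$. Therefore
$$
\min\Psi_t^i\ge\min\Psi_{t-1}^i-\frac{\Delta_iw_t^2\|\hat g_t^i\|_{i,*}^2}{2A_t}.
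$$
Sum over $t$ and $i$, and use $\min\Psi_T^i\le\Psi_T^i(x^{*i})$ and Lemma 1(a). This gives
$$
\sum_tw_t\langle\hat g_t,x_t-x^*\rangle\le\sum_t\frac{\alpha_t}2\|x_t-x^*\|^2+\sum_t\frac{w_t^2}{2A_t}\sum_i\Delta_i\|\hat g_t^i\|_{i,*}^2.
$$
The last inner sum has expectation at most $\sum_i\Delta_iC_i^2/p_i=\Gamma$. By strong convexity, $\mathsf E\langle\hat g_t,x_t-x^*\rangle\ge\delta_t+\mu r_t^2/2$. ∎

**Proposition 1.** Let Assumption 1 hold, with arbitrary block norms.

(a) If $w_t=1$ and $\alpha_t=\mu$, then for every $T$,
$$
\frac\mu2\sum_{t=1}^Tr_t^2\le\sum_{t=1}^T\delta_t\le\frac{\Gamma}{2\mu}(1+\ln T).
$$

(b) Let $T=2S$ and $w_t=\min\{t,S\}$. Let $\alpha_t=2\mu t$ for $t\le S$ and $\alpha_t=0$ afterwards. An iterate drawn uniformly from $x_{S+1},\dots,x_T$ has mean squared error at most $2\Gamma/(\mu^2T)$.

*Proof.* Strong convexity gives $\delta_t\ge\mu r_t^2/2$, so (a) follows from Lemma 2. In (b), $A_t=\mu w_t(w_t+1)$, and Lemma 2 gives $\mu S\sum_{t>S}r_t^2\le\Gamma T/(2\mu)$. ∎

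### B. Hard instances from a martingale

The construction uses two established devices: a maximum of affine functions that are revealed one at a time [3], and flat regions that hide undiscovered directions from randomized methods [19].

Fix $X$ and $\varepsilon\in(0,1/10]$, and write $\Delta=\Delta(X)$. Choose a Euclidean norm on $X$ and a number $\kappa$ with $\|x\|\le|x|\le\sqrt\kappa\|x\|$. We identify $X$ with its dual through the inner product, so $\|y\|_*\le\sqrt\kappa|y|$. These inequalities also hold on $X^N$.

Choose a dyadic martingale with
$$
\mathsf E\|Z_n\|^2=1,\qquad K^2:=\sum_{s=1}^n\mathsf E\|d_s\|^2\ge(1-\varepsilon)\Delta .
$$
We may assume that $(d_s)_s$ and $(-d_s)_s$ have the same law. To arrange this, prepend a zero increment and multiply all other increments by its sign. Let $d_s^*=\sigma_sh_s^*$, where $h_s^*$ is a function of the earlier signs with $\langle h_s^*,h_s\rangle=\|h_s\|^2=\|h_s^*\|_*^2$. Put $J^2=\sum_s\mathsf E|d_s|^2$. Below, $c_X$ denotes constants that depend only on these choices.

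We now run many copies of the martingale with staggered starting times. Fix $m\ge2$, and let $N_0$ be the largest multiple of $2^n$ with $(m+n-1)N_0\le N$. Index that many of the $N$ copies of $X$ by pairs $(r,j)$, with $1-n\le r\le m-1$ and $1\le j\le N_0$.

Independently for each $r$, assign labels $\sigma^{r,j}\in\{\pm1\}^n$ uniformly at random, subject to each label being used exactly $N_0/2^n$ times. For $1\le k\le m$, define $D_k,Y_k\in X^N$ by
$$
D_k^{r,j}=\frac{d_{k-r}(\sigma^{r,j})}{\sqrt{N_0}},\qquad
Y_k^{r,j}=\frac{d^*_{k-r}(\sigma^{r,j})}{K\sqrt{N_0}}\qquad\text{if }1\le k-r\le n.
$$
All other components are zero. Let $\mathcal G_k$ be generated by the signs $\sigma_s^{r,j}$ with $r+s\le k$. Then $D_k$ and $Y_k$ are $\mathcal G_k$-measurable.

We extend each $z\in\mathbb R^m$ by zeros to all integer indices, and write $z'_k=z_{k+1}-z_k$.

**Lemma 3.**

(a) The $D_k$ are pairwise orthogonal, with $|D_k|=J$. The $Y_k$ are pairwise orthogonal, with $|Y_k|\le c_X$ and $\|Y_k\|_*=1$. Moreover, $\langle Y_k,D_{k'}\rangle=K\mathbf 1_{k=k'}$.

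(b) $\|\sum_kz_kD_k\|\le|z|+n|z'|$ for all $z\in\mathbb R^m$.

(c) If $x$ is $\mathcal G_{k-1}$-measurable, then
$$
\mathsf E[\langle D_k,x\rangle^2+\langle Y_k,x\rangle^2\mid\mathcal G_{k-1}]\le c_X|x|^2/N_0.
$$

*Proof.* The labels are balanced, so an average over $j$ equals an expectation over uniform signs. For fixed $k$, the index $k-r$ takes each value in $\{1,\dots,n\}$ once. Part (a) now follows from the orthogonality of martingale differences.

For (b), summation by parts gives
$$
\sum_{s=1}^nz_{r+s}d_s=z_{r+n}Z_n-\sum_{s=1}^{n-1}z'_{r+s}Z_s .
$$
Since $\mathsf E\|Z_s\|^2\le\mathsf E\|Z_n\|^2=1$, we obtain
$$
\bigg|\Big(\mathsf E\Big\|\sum_{s=1}^nz_{r+s}d_s\Big\|^2\Big)^{1/2}-|z_{r+n}|\bigg|\le\sum_{s=1}^{n-1}|z'_{r+s}|.\tag{1}
$$
Taking the $\ell_2$-norm over $r$ proves (b).

For (c), fix $r$ with $1\le k-r\le n$, and split the indices $j$ into classes according to their first $k-r-1$ signs. Given $\mathcal G_{k-1}$, the next signs form a uniformly random balanced split of each class, independently across classes and across $r$. In a class of size $q\ge2$ these signs have mean zero and covariance at most $\frac q{q-1}I\preceq2I$. Their coefficients in $\langle D_k,x\rangle$ and $\langle Y_k,x\rangle$ are $\mathcal G_{k-1}$-measurable and are at most $c_X|x^{r,j}|/\sqrt{N_0}$ in absolute value. ∎

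Next we build an objective with a prescribed minimizer. Choose $M\ge2(1+1/\varepsilon)$ so large that, with $M'=MJ^2$,
$$
M'':=M'-1-\varepsilon\ge8n^2(1+1/\varepsilon).
$$
Choose $\theta\in(0,1)$ with $M'\theta\le\varepsilon$ and $(1+\theta)^n\le1+\varepsilon$. These numbers do not depend on $m$ or $N$.

A *profile* is a positive vector $\lambda\in\mathbb R^m$ with $\lambda_{k+1}\le\lambda_k\le(1+\theta)\lambda_{k+1}$ for $1\le k<m$. Given a profile, put
$$
a=\sum_k\lambda_kD_k,\qquad v_k=\frac{D_k+D_{k+1}}{2J^2},\qquad\delta=\frac{\theta\lambda_m}2,
$$
where $D_{m+1}=0$. The regularizer is
$$
H(x)=\frac M2|x|^2-\frac{M''}2\sum_{k=1}^m\big(|\langle v_k,x\rangle|-\delta\big)_+^2.\tag{2}
$$

Let $t_0^\lambda=0$ and $t_k^\lambda=(\lambda_k+\lambda_{k+1})/2-\delta\ge0$ for $1\le k\le m$. Differentiating (2) gives
$$
\nabla H(a)=J^{-2}\sum_k\gamma_kD_k,\qquad\gamma_k=M'\lambda_k-M''\,\frac{t^\lambda_{k-1}+t^\lambda_k}2 .
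$$
The numbers $\gamma_k$ do not depend on the labels. The average $(t^\lambda_{k-1}+t^\lambda_k)/2$ lies in $[0,2\lambda_k]$, and it is at least $(1-\theta)\lambda_k$ when $1<k<m$. Hence
$$
|\gamma_k|\le M'\lambda_k\quad(1\le k\le m),\qquad\gamma_k\le(1+2\varepsilon)\lambda_k\quad(1<k<m).\tag{3}
$$

Fix $\eta\in(0,1]$, and set
$$
b_k=J^{-2}\sum_{i\le k}\gamma_iD_i,\qquad S_k=\sum_{i>k}\lambda_i^2,\qquad\tau_k=\varepsilon\lambda_k^2.
$$
Define $c_m=0$ and, for $k<m$,
$$
c_k=\frac1K\Big[(1+4\varepsilon)\frac{S_k}{\lambda_k}+\big(M'+\ln(1+1/\eta)\big)\lambda_k\Big].\tag{4}
$$
The affine functions
$$
u_k(x)=-\langle b_k+c_kY_k,x\rangle-k\tau_m
$$
are $\mathcal G_k$-measurable.

We combine them by a one-sided smooth maximum. Let $\psi=0$ on $(-\infty,0]$, and let $\psi'(s)=\min\{1,(1+\eta)(1-e^{-s})\}$ for $s\ge0$. Then $\psi$ is convex and nondecreasing, $(s-1)_+\le\psi(s)\le s_+$, and $\psi'(s)=1$ for $s\ge\ln(1+1/\eta)$. Define
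$$
G_m=u_m,\qquad G_k=u_k+\tau_k\,\psi\Big(\frac{G_{k+1}-u_k}{\tau_k}\Big),\qquad F=H+G_1.\tag{5}
$$

**Lemma 4.** The following hold for every choice of labels.

(a) $F$ is continuously differentiable and $1$-strongly convex on $X^N$. Its minimizer is $a$, and $\|a\|\le|\lambda|+2n\lambda_1$.

(b) $\|\nabla F(x)\|_*\le\kappa M\|x\|+c_X|\lambda|+\max_kc_k$.

(c) For a direction $h$, put $e_k=\langle b_m-b_k-c_kY_k,h\rangle$ and $W_k=\max_{j\ge k}|e_j|$. Along any line in direction $h$, the derivative of $F$ is Lipschitz with constant at most
$$
\kappa M\|h\|^2+4\max_k\frac{W_k^2}{\tau_k}+4\eta\sum_k\frac{W_k^2}{\tau_k}.
$$

*Proof.* (a) Write $x=\sum_kz_kD_k+x_\perp$, with $x_\perp$ orthogonal to every $D_k$. Then $\sum_k\langle v_k,x\rangle^2\le|z|^2-|z'|^2/4$. Therefore
$$
\begin{aligned}
P(x):=M|x|^2-M''\sum_k\langle v_k,x\rangle^2
&\ge(1+\varepsilon)|z|^2+\tfrac14M''|z'|^2+M|x_\perp|^2\\
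&\ge\big(|z|+n|z'|+|x_\perp|\big)^2\ge\|x\|^2,
\end{aligned}
$$
where the last step uses Lemma 3(b). Thus the quadratic form $P/2$ is $1$-strongly convex. The function $s\mapsto s^2-(|s|-\delta)_+^2$ is convex, so $H-P/2$ is convex. By downward induction, each $G_k$ is convex and continuously differentiable. Hence $F$ is $1$-strongly convex.

With $\pi_k=\psi'((G_{k+1}-u_k)/\tau_k)\in[0,1]$, we have
$$
\nabla G_k=(1-\pi_k)\nabla u_k+\pi_k\nabla G_{k+1}.\tag{6}
$$
Also $G_k\ge G_{k+1}-\tau_k$, so $G_{k+1}\ge u_m-\varepsilon S_k$. For $k<m$, Lemma 3(a), (3) and (4) give
$$
\begin{aligned}
G_{k+1}(a)-u_k(a)&\ge c_kK\lambda_k-\sum_{i>k}\gamma_i\lambda_i-(m-k)\tau_m-\varepsilon S_k\\
&\ge c_kK\lambda_k-(1+4\varepsilon)S_k-M'\lambda_k^2\ \ge\ \tau_k\ln(1+1/\eta).
\end{aligned}
$$
So every $\pi_k$ equals $1$ at $a$, and $\nabla G_1(a)=-b_m=-\nabla H(a)$. Thus $a$ is the minimizer. The bound on $\|a\|$ follows from Lemma 3(b) and $|\lambda'|\le2\lambda_1$.

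(b) Both $H$ and $M|\cdot|^2/2-H$ are convex. Hence $\nabla H$ is $M$-Lipschitz in the Euclidean norm, and $\kappa M$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. It vanishes at $0$. By (6), $\nabla G_1$ is a convex combination of the vectors $-b_k-c_kY_k$. By (3), $\|b_k\|_*\le\sqrt\kappa M'|\lambda|/J$.

(c) Let dots denote derivatives along the line. By (6), $|\dot G_{k+1}-\dot u_k|\le2W_k$. The function $\ln(1+\eta-\psi')$ is $1$-Lipschitz, so $\pi_k$ is Lipschitz along the line, and $|\dot\pi_k|\le(1+\eta-\pi_k)2W_k/\tau_k$ almost everywhere. Differentiating (6) gives, almost everywhere,
$$
\ddot G_k\le\pi_k\ddot G_{k+1}+(1-\pi_k)\frac{4W_k^2}{\tau_k}+\eta\frac{4W_k^2}{\tau_k}.
$$
Use downward induction from $\ddot G_m=0$, and add the bound for $H$. ∎

**Lemma 5.** Fix $m,\lambda,\eta$ and a radius $\varrho\ge|\lambda|+2n\lambda_1$. Let $\mathscr B$ be the ball of radius $\varrho$ about $0$ in $X^N$. Suppose that a randomized method evaluates $\nabla F$ at adaptively chosen points of $\mathscr B$, stops after a possibly random number $\nu$ of evaluations, and returns $\hat x\in\mathscr B$. Then
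$$
\mathsf E\|\hat x-a\|^2\ge(1-\varepsilon)^2\,\mathsf E\sum_{k=\nu+n}^m\lambda_k^2-o(1).
$$
The expectations include the labels, and the last term tends to zero as $N\to\infty$, uniformly over methods.

*Proof.* Condition on the internal randomness of the method. For $k<m$, define $F_k$ by deleting the terms with index at least $k$ from the sum in (2), and by starting the recursion (5) from $G_k=u_k$. Put $F_k=F$ for $k\ge m$. Then $F_k$ is $\mathcal G_k$-measurable.

Call $x$ *$k$-blind* if $|\langle v_i,x\rangle|<\delta$ for all $i\ge k$, and $u_k(x)>u_i(x)$ for all $i>k$. Since $G_{k+1}\le\max_{i>k}u_i$, we have $F=F_k$ near a $k$-blind point. For $i>k$,
$$
u_k(x)-u_i(x)=\langle b_i-b_k+c_iY_i-c_kY_k,x\rangle+(i-k)\tau_m .
$$
Hence there is $\delta'>0$, independent of $N$ and of the labels, such that $x$ is $k$-blind whenever $|\langle D_i,x\rangle|<\delta'$ and $|\langle Y_i,x\rangle|<\delta'$ for all $i\ge k$.

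Consider the ideal run in which query $k$ is answered by $\nabla F_k$. In that run, query $k$ is $\mathcal G_{k-1}$-measurable. By Lemma 3(c) and Chebyshev's inequality, the probability that query $k$ fails to be $k$-blind for some $k<m$ is at most $c_Xm^2\varrho^2/(N_0\delta'^2)=o(1)$. Outside this event, the ideal and real runs coincide. Both random quantities in the claim are bounded independently of $N$, so it suffices to treat the ideal run.

In the ideal run, the event $\{\nu=k\}$ and the output on that event are $\mathcal G_k$-measurable. For $k\le r\le m-n$, the component $a^{r,j}$ is independent of $\mathcal G_k$. It has the symmetric law of $N_0^{-1/2}\sum_s\lambda_{r+s}d_s$. By convexity and symmetry, on $\{\nu=k\}$,
$$
\sum_j\mathsf E\big[\|\hat x^{r,j}-a^{r,j}\|^2\mid\mathcal G_k\big]\ge\mathsf E\Big\|\sum_s\lambda_{r+s}d_s\Big\|^2.
$$
By (1), the square root of the right side is at least $2\lambda_{r+n}-\lambda_{r+1}\ge(1-\varepsilon)\lambda_{r+n}$. Summing over $r$ completes the proof. ∎

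### C. The minimum constant factor

A harmonic profile makes the instance hard at all times at once.

**Lemma 6.** For every $X$ and $\varepsilon_0\in(0,1)$ there is an integer $k_1\ge1$ with the following property. For every $m\ge2$, all sufficiently large $N$, and all $\mu,C>0$, there are a ball $\mathscr B\subset X^N$ about $0$ and a random function $F$, taking finitely many values, such that:

(a) $F$ is $\mu$-strongly convex, and $\|\nabla F\|_*\le C$ on $\mathscr B$. Its minimizer lies in $\mathscr B$ and satisfies $\|x^*\|^2\le8\Delta C^2/(\mu^2k_1)$.

(b) $\nabla F$ is $\mu Q_1$-Lipschitz, where $Q_1$ depends only on $X,\varepsilon_0,m$.

(c) Every method as in Lemma 5 satisfies
$$
\mathsf E\|\hat x-x^*\|^2\ge\frac{\Delta C^2}{\mu^2}\Big(\frac{1-\varepsilon_0}{\mathsf E\nu+k_1}-\frac2m\Big).
$$

*Proof.* Choose $\varepsilon\le1/10$ with $(1-\varepsilon)^3/(1+6\varepsilon)^2\ge1-\varepsilon_0$. Take
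$$
\eta=1,\qquad\lambda_k=\frac1{k+k_0},\qquad\varrho=\frac{\varepsilon}{K\kappa M}.
$$
Then $S_k\le\lambda_k$ and $|\lambda|^2\le1/k_0$. Choose the integer $k_0\ge n$ large, independently of $m$ and $N$. By (4) and Lemma 4, we can ensure that $\lambda$ is a profile, that $|\lambda|+2n\lambda_1\le2/\sqrt{k_0}\le\varrho$, and that $\|\nabla F\|_*\le(1+6\varepsilon)/K$ on the ball of radius $\varrho$.

Put $k_1=k_0+n\le2k_0$. Comparison with an integral gives
$$
\sum_{k=\nu+n}^m\lambda_k^2\ge\frac1{\nu+k_1}-\frac1m,
$$
also when the sum is empty. Lemma 5 and Jensen's inequality show that, for large $N$, the mean squared error is at least $(1-\varepsilon)^2/(\mathsf E\nu+k_1)-2/m$.

Now replace $F$ by $\mu\beta^2F(\cdot/\beta)$ and $\varrho$ by $\beta\varrho$, where $\beta=KC/(\mu(1+6\varepsilon))$. Since $(1-\varepsilon)\Delta\le K^2\le\Delta$, parts (a) and (c) follow. Part (b) follows from Lemma 4(c), because a convex function whose derivatives along lines are $L\|h\|^2$-Lipschitz has an $L$-Lipschitz gradient. ∎

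Now let $E_i=X_i^N$. By Lemma 1(c), $\Gamma=(\sum_iC_i\sqrt{\Delta(X_i)})^2$ does not depend on $N$.

A method knows $\mathscr B$, the norms, $\mu$, the $C_i$ and the horizon. It may choose its queries $(x,i)$ by any randomized adaptive rule. Let $\hat x_t\in\mathscr B$ be its estimate after $t$ queries. Define
$$
\mathcal R_T(N)=\sup_{\mathscr B}\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathsf E\|\hat x_T-x^*\|^2,
$$
where the instances are those satisfying Assumption 1. Define $\mathcal S_T(N)$ in the same way with the loss $\sum_{t<T}\|\hat x_t-x^*\|^2$, and $\mathcal V_T(N)$ with the loss $\sum_{t<T}(F(\hat x_t)-F(x^*))$.

**Theorem 1** (Minimum constant factor). Let $X_1,\dots,X_l$ be any nonzero finite-dimensional normed spaces, and let $E_i=X_i^N$.

(a) For every $\varepsilon\in(0,1)$ there is $t_0$ with the following property. For every $T$ and all sufficiently large $N$, there is a distribution of noise-free instances on a common set $\mathscr B$ under which every method satisfies
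$$
\mathsf E\|\hat x_t-x^*\|^2\ge\frac{(1-\varepsilon)\Gamma}{\mu^2(t+t_0)}\qquad\text{for all }0\le t\le T.
$$

(b) The cumulative errors satisfy
$$
\lim_{T\to\infty}\frac{\sup_N\mathcal S_T(N)}{\ln T}=\frac{\Gamma}{\mu^2},\qquad
\lim_{T\to\infty}\frac{\sup_N\mathcal V_T(N)}{\ln T}=\frac{\Gamma}{2\mu}.
$$
The iterates of (RBM) with $w_t=1$ and $\alpha_t=\mu$ attain both constants.

(c) For every $\varepsilon\in(0,1)$ there are $N_1$ and $T_1$ such that, for all $N\ge N_1$ and $T\ge T_1$,
$$
\frac{(1-\varepsilon)\Gamma}{\mu^2T}\le\mathcal R_T(N)\le\frac{2\Gamma}{\mu^2(T-1)}.
$$

*Proof.* Let $\varepsilon_0=\varepsilon/3$ and $p\in(0,1]$. Apply Lemma 6 to each $X_i$ with $C=\sqrt p\,C_i$, and draw the resulting functions $F^{(i)}$ independently. Write $k_1^{(i)}$ for the corresponding integers, and put $t_0=\sum_ik_1^{(i)}$. The function $F(x)=\sum_iF^{(i)}(x^i)$ is $\mu$-strongly convex on the product of the balls.

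Let $f(x,\xi)=\xi F(x)/p$, where $\xi$ is Bernoulli with mean $p$; this way of delaying information is used in [20]. A query $(x,i)$ returns $\xi\nabla F^{(i)}(x^i)/p$, with a fresh $\xi$. Assumption 1 holds, and the oracle is noise-free when $p=1$.

Among the first $t$ queries, let $\nu_i$ count those to block $i$ that have $\xi=1$. Then $\sum_i\mathsf E\nu_i=pt$. Treat the other blocks and the variables $\xi$ as internal randomness. The procedure is then a method that evaluates $\nabla F^{(i)}$ exactly $\nu_i$ times, so Lemma 6(c) applies to block $i$. Summing over $i$ gives
$$
\mathsf E\|\hat x_t-x^*\|^2
\ge\frac p{\mu^2}\sum_i\Delta_iC_i^2\Big(\frac{1-\varepsilon_0}{\mathsf E\nu_i+k_1^{(i)}}-\frac2m\Big)
\ge\frac{p\Gamma}{\mu^2}\Big(\frac{1-\varepsilon_0}{pt+t_0}-\frac2m\Big).\tag{7}
$$
The second step uses the Cauchy–Schwarz inequality and $\sum_i\Delta_iC_i^2\le\Gamma$.

(a) Take $p=1$ and $m\ge2(T+t_0)/\varepsilon_0$ in (7).

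(b) Summing (a) over $t<T$ gives $\sup_N\mathcal S_T(N)\ge(1-\varepsilon)\Gamma\mu^{-2}\ln(T/t_0)$. Strong convexity and Proposition 1(a) give
$$
\frac\mu2\,\mathcal S_T(N)\le\mathcal V_T(N)\le\frac{\Gamma}{2\mu}(1+\ln T).
$$
Let $T\to\infty$, and then let $\varepsilon\to0$.

(c) Fix $T_1=\lceil t_0/\varepsilon_0\rceil$ and $m\ge2(T_1+t_0)/\varepsilon_0$. These choices determine $N_1$. For $T\ge T_1$, take $t=T$ and $p=T_1/T$ in (7). The lower bound becomes
$$
\frac{(1-2\varepsilon_0)\Gamma}{\mu^2T}\cdot\frac{T_1}{T_1+t_0}\ge\frac{(1-\varepsilon)\Gamma}{\mu^2T}.
$$
The upper bound is Proposition 1(b), with one query discarded if $T$ is odd. ∎

**Comparison 1.** Suppose that the Bregman distance on the whole of block $i$ lies between $\mu_{\omega_i}\|x-y\|_i^2/2$ and $L_{\omega_i}\|x-y\|_i^2/2$, and put $\kappa_i=L_{\omega_i}/\mu_{\omega_i}$. With sampling probabilities $q_i$, Proposition 1(c) of [1] bounds the mean squared error by $\Gamma'/(\mu^2t)$, where
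$$
\Gamma'=\frac{\max_iq_i}{\min_i\mu_{\omega_i}}\Big(\frac{\max_iL_{\omega_i}}{\min_iq_i}\Big)^2\sum_i\frac{C_i^2}{\mu_{\omega_i}}.
$$
Lemma 1(b) gives $\kappa_i\ge\Delta_i\ge1$. Therefore
$$
\Gamma'\ge l\sum_i\kappa_i^2C_i^2\ge\Big(\sum_i\Delta_iC_i\Big)^2\ge\Gamma .
$$
Equality holds for Euclidean blocks and mirror maps, equal $C_i$ and uniform sampling. In that case, Theorem 1 shows that no method has a smaller dimension-free constant than the self-tuned scheme. If some block is not Euclidean, then $\Gamma'>\Gamma$. Indeed, $\Delta_i=1$ forces $\omega_i=\|\cdot\|_i^2/2$ in Lemma 1(a), and the $1$-strong convexity of this function implies the parallelogram law.

### D. Smooth problems

Here $l=1$ and the space is $X^N$, so a query returns a full stochastic gradient. We write $\Delta=\Delta(X)$.

**Assumption 2.** $F$ is $\mu$-strongly convex, and $\nabla F$ is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. The set $\mathscr B$ contains $0$, and $\|x^*\|\le R$. A query $x\in\mathscr B$ returns a vector $g$ that, conditionally on the past, has mean $\nabla F(x)$ and satisfies $\mathsf E\|g-\nabla F(x)\|_*^2\le\sigma^2$.

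Put $Q=L/\mu$. The next lemma is the usual bound for accelerated stochastic dual averaging (cf. [21]–[23]). The Appendix proves it for the function $\omega$ of Lemma 1, which need not be differentiable.

**Lemma 7.** Let Assumption 2 hold, and let $y\in\mathscr B$ satisfy $\mathsf E\|y-x^*\|^2\le r^2$. Using $T$ further queries, one can compute $\hat x\in\mathscr B$ with
$$
\mathsf E[F(\hat x)-F(x^*)]\le\frac{4L\Delta r^2}{T^2}+3\sigma r\sqrt{\frac\Delta T}.
$$

For the lower bound we use a geometric profile.

**Proposition 2.** For every $X$ there is $Q_2$ with the following property. If $Q\ge Q_2$, then for every $T$ and all sufficiently large $N$ there is a distribution of noise-free instances satisfying Assumption 2, on the ball of radius $R$, under which every method satisfies
$$
\mathsf E\|\hat x_T-x^*\|^2\ge\frac{R^2}2\exp\Big(-\frac{24\,T}{\sqrt{\Delta Q}}\Big).
$$

*Proof.* By scaling, we may take $\mu=1$ and any convenient $R$. In Section II-B, take
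$$
\varepsilon=\frac1{10},\qquad\Lambda=\frac{\sqrt{\Delta Q}}8,\qquad\rho=1-\frac1\Lambda,\qquad\lambda_k=\rho^k,\qquad\eta=\Lambda^{-2}.
$$
Every requirement below that $\Lambda$ be large depends only on $X$. In particular, $\lambda$ is a profile for large $\Lambda$.

We first check smoothness. Since $S_k\le\Lambda\lambda_k^2/2$, formula (4) gives $c_k\le0.8\Lambda\lambda_k/K$ for large $\Lambda$. By (3),
$$
\|b_m-b_k\|_*\le c_X\sqrt\Lambda\,\lambda_k\le0.2\Lambda\lambda_k/K.
$$
Thus $W_k\le\Lambda\lambda_k\|h\|/K$ in Lemma 4(c), and
$$
4\max_k\frac{W_k^2}{\tau_k}\le\frac{40\Lambda^2}{K^2}\|h\|^2\le\frac{45\Lambda^2}\Delta\|h\|^2.
$$

For the remaining term in Lemma 4(c), observe that
$$
\frac{|e_j|}{\lambda_j}\le c_X\sum_{i>j}\rho^{i-j}|\langle D_i,h\rangle|+\frac\Lambda K|\langle Y_j,h\rangle|.
$$
Young's convolution inequality and Bessel's inequality give $\sum_je_j^2/\lambda_j^2\le c_X\Lambda^2\|h\|^2$. Moreover, $W_k^2\le\sum_{j\ge k}e_j^2$ and $\sum_{k\le j}\lambda_k^{-2}\le\Lambda\lambda_j^{-2}$. Hence
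$$
4\eta\sum_k\frac{W_k^2}{\tau_k}\le c_X\Lambda\|h\|^2.
$$
For large $\Lambda$, the Lipschitz constant of $\nabla F$ is therefore at most
$$
\kappa M+\frac{45\Lambda^2}\Delta+c_X\Lambda\le\frac{64\Lambda^2}\Delta=Q,
$$
uniformly in $m$ and $N$.

Now take $R=1.1\rho/\sqrt{1-\rho^2}$. For large $\Lambda$ we have $|\lambda|+2n\lambda_1\le R$, so Lemma 5 applies with $\varrho=R$ and $\nu=T$. As $m\to\infty$, its main term tends to
$$
\frac{0.81}{1.21}\,\rho^{2(T+n-1)}R^2\ge0.6\,\rho^{2T}R^2,
$$
where the inequality holds for large $\Lambda$. Choose $m$ large and then $N$ large, and use $\rho^2\ge e^{-3/\Lambda}$. ∎

Let $\mathcal T(\zeta)$ be the least $T$ such that, for every $N$ and every $\mathscr B$, some method with $T$ queries has mean squared error at most $\zeta$ on all instances satisfying Assumption 2. The method knows $\mu,L,\sigma$ and $R$.

**Theorem 2** (Smooth complexity). There are universal constants $c,c'>0$ with the following property. For every nonzero finite-dimensional $X$ there is $Q_0$ such that, for all $Q\ge Q_0$, $\sigma\ge0$ and $0<\zeta\le R^2/128$,
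$$
c\,U\le\mathcal T(\zeta)\le c'\,U,\qquad U=\sqrt{\Delta(X)Q}\,\ln\frac{R^2}\zeta+\frac{\Delta(X)\sigma^2}{\mu^2\zeta}.
$$

*Proof.* For the upper bound we restart, as in [7], [8]. Suppose that $T\ge\sqrt{32\Delta Q}$ and $T\ge576\Delta\sigma^2/(\mu^2r^2)$. Lemma 7 then gives an expected gap of at most $\mu r^2/4$, and hence a mean squared error of at most $r^2/2$. Apply this with $r^2=R^2,R^2/2,\dots$ while $r^2>\zeta$, and sum the costs.

For the lower bound, Proposition 2 and $R^2/\zeta\ge128$ give
$$
\mathcal T(\zeta)\ge\frac{\sqrt{\Delta Q}}{24}\ln\frac{R^2}{2\zeta}\ge\frac{\sqrt{\Delta Q}}{28}\ln\frac{R^2}\zeta .
$$

Next apply Lemma 6 with $\varepsilon_0=1/2$, $m=16k_1$ and $C^2=16k_1\mu^2\zeta/\Delta$, and put $Q_0=\max\{Q_1,Q_2\}$. Then $\|x^*\|^2\le128\zeta\le R^2$. Use the oracle $\xi\nabla F/p$ from the proof of Theorem 1, with $p=\min\{1,C^2/\sigma^2\}$ and $p=1$ if $\sigma=0$. Its variance is at most $\sigma^2$.

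If $T\le\Delta\sigma^2/(16\mu^2\zeta)$, then $\mathsf E\nu=pT\le k_1$. By Lemma 6(c), the mean squared error is at least $\Delta C^2/(8\mu^2k_1)=2\zeta$. Hence $\mathcal T(\zeta)\ge\Delta\sigma^2/(16\mu^2\zeta)$. Averaging the two lower bounds completes the proof. ∎

**Remark 1.** Let $Y$ be a Banach space, and consider all spaces $X^N$ with $X\subset Y$ finite-dimensional. Theorems 1 and 2 show that the following are equivalent:

- The nonsmooth rate $\mathcal O(C^2/(\mu^2T))$ holds on these spaces with a common constant.
- The noise-free smooth complexity $\mathcal O(\sqrt Q\ln(R^2/\zeta))$ holds on these spaces with a common constant.
- $\sup_{X\subset Y}\Delta(X)<\infty$, that is, $Y$ has martingale cotype 2.

## III. Examples

The theorems reduce the constant factor on $X^N$ to the computation of $\Delta(X)$.

| $X$ | $\Delta(X)$ |
|---|---|
| Euclidean space | $1$ |
| $\ell_p^d$, or $d\times d$ matrices in the Schatten $p$-norm, $2\le p\le\infty$ | $d^{1-2/p}$ |
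| $\ell_p^d$, $1<p<2$ | at most $1/(p-1)$, and tends to this value as $d\to\infty$ |
| $\ell_1^d$, $d\ge3$ | between $\log_2d$ and $e^2\ln d$ |

For $p\ge2$, apply Lemma 1(b) to half the squared Euclidean or Frobenius norm. Equality is attained by the martingale whose increments are the signed coordinate vectors or the signed diagonal matrix units.

For $1<p<2$, the function $\|x\|_p^2/(2(p-1))$ is $1$-strongly convex [24], which gives the upper bound. Taking $p=1+1/\ln d$ and using $\|x\|_p\le\|x\|_1\le e\|x\|_p$ gives the upper bound for $\ell_1^d$.

For the lower bounds, identify $\ell_p^{2^n}$ with $L_p(\{\pm1\}^n)$, and let $\chi_s$ be the coordinate functions. For $0<\vartheta\le1$, consider the martingale that first jumps to $\sigma_0$ and then takes the values
$$
\sigma_0\prod_{s\le k}(1+\vartheta\sigma_s\chi_s),\qquad k=1,\dots,n.
$$
Put $q=\|1+\vartheta\chi_1\|_p^2$. The $k$th value has squared norm $q^k$, and the $k$th increment has squared norm $\vartheta^2q^{k-1}$. For $p>1$, the ratio defining $\Delta$ tends to $\vartheta^2/(q-1)$ as $n\to\infty$, and this tends to $1/(p-1)$ as $\vartheta\to0$. For $p=\vartheta=1$, the ratio is $n+1$.

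On $\ell_1^d$, every mirror map of the kind used in Comparison 1 has $L_\omega/\mu_\omega\ge d$. To see this, take a point where its Hessian exists and average the Hessian form over sign vectors, as in [7]. This gives $\mu_\omega d^2\le\operatorname{tr}\nabla^2\omega\le L_\omega d$. Thus, for $l=1$ and copies of $\ell_1^d$, the guarantee in [1] carries a factor of at least $d^2$, while the minimum factor for large $N$ has order $\ln d$.

## IV. Concluding remarks

For blocks made of many copies of arbitrary norms, the minimum constant factor of the cumulative mean squared error is $(\sum_iC_i\sqrt{\Delta(X_i)})^2/\mu^2$. It is attained by recentering the best mirror map at each iterate and sampling block $i$ in proportion to $C_i\sqrt{\Delta(X_i)}$. With full gradients and a large condition number, the same invariant governs both terms of the smooth complexity.

These results count oracle calls only; (RBM) stores past iterates, and its subproblems may be expensive. We have not closed the factor of two at a single horizon in Theorem 1(c). The lower bounds also need $N$ to be large, so they do not determine the constant for a single copy of a given norm.

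## V. Appendix

**Proof of Lemma 1.** (a) Write $\Delta=\Delta(X)$, and define
$$
\omega(x)=\frac12\inf\Big\{\Delta\,\mathsf E\|x+Z_n\|^2-\sum_s\mathsf E\|d_s\|^2\Big\},
$$
where the infimum is over dyadic martingales. The zero martingale gives the upper bound. For the lower bound, apply the definition of $\Delta$ to the martingale that first jumps to $\sigma_0x$ and then follows $\sigma_0(x+Z_s)$. This gives
$$
\|x\|^2+\sum_s\mathsf E\|d_s\|^2\le\Delta\,\mathsf E\|x+Z_n\|^2.
$$

Next, start with a step $\pm h$ and continue with nearly optimal martingales for $x\pm h$, padded with zeros to equal length. This shows that
$$
\omega(x)\le\tfrac12\omega(x+h)+\tfrac12\omega(x-h)-\tfrac12\|h\|^2.
$$
So $s\mapsto\omega(x+sh)-s^2\|h\|^2/2$ is midpoint convex and locally bounded. It is therefore convex.

(b) Strong convexity gives $\mathsf E\omega(Z_s)\ge\mathsf E\omega(Z_{s-1})+\frac12\mathsf E\|d_s\|^2$. Sum over $s$ and use the bounds on $\omega$.

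(c) Apply (b) to the sum of $\omega$ over the copies. The reverse inequality holds because $X$ is a subspace of $X^N$. ∎

**Proof of Lemma 7.** Let $w_t=\gamma t$ with $0<\gamma\le1/(4L)$, and let $B_t=\sum_{s\le t}w_s$. Then $2Lw_t^2\le B_t$. Start from $x_0=z_0=y$ and $\Phi_0=\omega(\cdot-y)$. At step $t$, query
$$
q_t=\frac{B_{t-1}x_{t-1}+w_tz_{t-1}}{B_t}
$$
and receive $g_t=\nabla F(q_t)+\xi_t$. Then set
$$
\Phi_t=\Phi_{t-1}+w_t\big(F(q_t)+\langle g_t,\cdot-q_t\rangle\big),\qquad
z_t=\operatorname*{argmin}_{\mathscr B}\Phi_t,\qquad
x_t=\frac{B_{t-1}x_{t-1}+w_tz_t}{B_t}.
$$
The values $F(q_t)$ do not affect the iterates.

Smoothness and convexity give
$$
B_tF(x_t)\le B_{t-1}F(x_{t-1})+w_t\big(F(q_t)+\langle\nabla F(q_t),z_t-q_t\rangle\big)+\tfrac14\|z_t-z_{t-1}\|^2.
$$
The strong convexity of $\Phi_{t-1}$ gives
$$
\Phi_t(z_t)-\Phi_{t-1}(z_{t-1})\ge w_t\big(F(q_t)+\langle g_t,z_t-q_t\rangle\big)+\tfrac12\|z_t-z_{t-1}\|^2.
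$$
The term $\langle\xi_t,z_{t-1}-q_t\rangle$ has mean zero, and
$$
w_t|\langle\xi_t,z_t-z_{t-1}\rangle|\le w_t^2\|\xi_t\|_*^2+\tfrac14\|z_t-z_{t-1}\|^2.
$$
Combine these inequalities, sum over $t$, and use $\Phi_T(z_T)\le\Phi_T(x^*)$. We obtain
$$
B_T\,\mathsf E[F(x_T)-F(x^*)]\le\tfrac12\Delta r^2+\sigma^2\sum_{t\le T}w_t^2.
$$
The expected gap is thus at most $\Delta r^2/(\gamma T^2)+2\sigma^2\gamma T$. The choice $\gamma=\min\{1/(4L),(\Delta r^2/(2\sigma^2T^3))^{1/2}\}$ proves the claim. ∎
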